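# Scheduling Variable Games on Lattices: A Logarithmic Threshold for Cooperation at Small Fixed Selection Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the games on the edges of a network change exogenously, the known weak-selection conditions for cooperation involve only the share of time given to each game. We ask how small the share of a cooperation-friendly game can be made by coordinating the edges, without observing the players. We study death-birth updating on large $k$-regular networks of bounded dimension, including square lattices, at a small selection intensity that stays fixed as the population grows. Let one game have both dilemma strengths below $1/(k-1)$, and the other both above. The known conditions require the first game for a constant fraction of the time. We prove that, for large $T$, order $\log T$ time units per edge in each window of length $T$ are necessary and sufficient. Above a large multiple of $\log T$, a periodic pattern of waves lets one cooperator fix with probability bounded away from zero, while one defector fixes with exponentially small probability. Below a small multiple of $\log T$, every schedule chosen in advance gives the reverse outcome. We also show that, for exponential game durations with sufficiently long means, the same single-edge law is compatible with either outcome.

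## I. Introduction

Cooperators in a structured population can survive by forming clusters. Under death-birth updating on a large $k$-regular network, weak selection favors them in the donation game when the benefit-to-cost ratio exceeds $k$ [1]–[3]. Payoffs, however, are rarely constant. They may respond to the players' behavior [4], [5], or follow outside influences such as seasons.

Pi *et al.* [6] modeled the second situation by *variable games*. Each edge switches among games $G_i$, with dilemma strengths $Dg_i$ and $Dr_i$, and spends a share $\pi_i$ of the time in $G_i$. By pair approximation, they found that cooperation is favored over defection when

$$\sum_i\pi_i(Dg_i+Dr_i)<\frac{2}{k-1},\tag{1}$$

and they optimized over a game distribution common to all edges. Zhang *et al.* [7] computed weak-selection thresholds on arbitrary graphs. For exogenous transitions, these again depend on the environment only through the game probabilities. Kargaran *et al.* [8] showed that the static spatial arrangement of benefits can affect fixation.

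Condition (1) says that a harsh game must be offset by a proportional amount of a mild one. It comes from an expansion to first order in the selection intensity $\omega$, made before the population size $N$ is taken large. The two limits need not commute [9]. For a single game on $\mathbb Z^d$ with $d\ge3$, the benefit-to-cost rule also holds at small fixed $\omega$ [10]. We determine how far (1) can be improved at small fixed $\omega$ when different edges may switch at different times.

Our contributions concern two games on large regular networks of bounded dimension. A game is *mild* if both dilemma strengths are below $1/(k-1)$, and *harsh* if both are above.

- We couple the edges, with a finite range of dependence, so that each follows the two-state Markov chain used in [6] and cooperation prevails. The share of the mild game can be arbitrarily small, provided its mean duration exceeds a constant.
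- We construct a $T$-periodic schedule under which cooperation prevails although each edge plays the mild game for only $O(\log T)$ time per period.
- We prove that, if the other game is harsh, no schedule chosen in advance improves on the order $\log T$.

Moving treatment zones are known to eradicate populations in reaction-diffusion models [11], [12], and asynchronous fluctuations can turn sink habitats into a source [13]. Our construction borrows the idea of a moving zone. Curing an epidemic on a graph under a cap on the total instantaneous effort has been studied with full observation [14] and, on binary trees, without it [15]. Here the cap applies to each edge and is independent of $N$, and the eradicating type must itself grow from one individual. To our knowledge, neither of our bounds was known.

Section II describes the model and treats Markovian switching. Section III gives the matching bounds, Section IV an example, and Section V the conclusions. All proofs are in the Supplementary Material.

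## II. Evolutionary Dynamics of Scheduled Games

### A. Game Model and Strategy Update

Individuals occupy a connected simple $k$-regular graph with $N$ vertices, where $k\ge3$. We write $d$ for graph distance and $B(x,r)$ for closed balls. The distance to an edge is the distance to its nearer endpoint. We fix positive integers $A$ and $\nu$ and assume *bounded dimension*: for all $r\ge s\ge1$,

$$\text{a ball of radius } r \text{ contains at most } A(r/s)^\nu \text{ vertices at mutual distance} \ge s.\tag{2}$$

Periodic square lattices with von Neumann or Moore neighborhoods satisfy (2) with $\nu=2$ and $A$ independent of $N$. Higher-dimensional tori satisfy it with larger $\nu$.

At each time, every edge plays $G_1$ or $G_2$. As in [6], the payoff matrix of $G_i$ is

$$\begin{pmatrix}1&-Dr_i\\1+Dg_i&0\end{pmatrix},\qquad Dg_i,Dr_i\in[-1,1],$$

with cooperation listed first. A donation game has $Dg_i=Dr_i>0$. It is mild when its benefit-to-cost ratio is above $k$, and harsh when the ratio is below $k$.

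An individual with total payoff $F$ has fitness $1-\omega+\omega F$. Each individual dies at rate one, and a neighbor chosen proportionally to fitness fills the vacancy. One time unit thus corresponds to $N$ updates on average. We assume $0<\omega\le\omega_0$, where $\omega_0$ depends only on $k$ and the games.

A *schedule* specifies the game on every edge at every time, with finitely many switches in bounded intervals. It may be random, but it is drawn in advance and cannot react to the population. We write $\rho_C$ and $\rho_D$ for the fixation probabilities of one cooperator and one defector. Our bounds hold for every prescribed vertex and time at which the mutant appears. The two outcomes of interest are

$$\rho_C\ge\varepsilon,\quad\rho_D\le e^{-\varepsilon N}\qquad\text{(cooperation prevails)},\tag{3}$$

$$\rho_D\ge\varepsilon,\quad\rho_C\le e^{-\varepsilon N}\qquad\text{(defection prevails)}.\tag{4}$$

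All constants may depend on $k$, $A$, $\nu$, the games and $\omega$. They do not otherwise depend on the network.

### B. Evolutionary Dynamics of Cooperation

Let each edge leave $G_1$ at rate $\lambda$ and leave $G_2$ at rate $\mu$, so that $\pi_1=\mu/(\lambda+\mu)$.

**Theorem 1.** *Assume (2) and $0<\omega\le\omega_0$, and let $G_1$ be mild. There is a constant $\tau_0$ with the following property. For all $\lambda,\mu>0$ with $1/\lambda\ge\tau_0$, there are $\varepsilon,R_0,N_0>0$ such that every network with $N\ge N_0$ has a random schedule under which*

*(i) each edge follows the stationary Markov chain with rates $\lambda$ and $\mu$;*

*(ii) sets of edges at distance greater than $R_0$ evolve independently;*

*(iii) the bounds (3) hold.*

*If instead $G_2$ is harsh and $1/\mu\ge\tau_0$, the same is true with (4) in place of (3).*

**Remark 1.** See Section S-III for the proof. Suppose that $G_1$ is mild, $G_2$ is harsh and both mean durations are at least $\tau_0$. Then the entire law of the game on each edge leaves the outcome undetermined, whatever the value of $\pi_1\in(0,1)$.

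## III. Optimal Game Schedule

We say that a schedule has *budget $\tau$ per $T$* if every edge plays $G_1$ for total time at most $\tau$ in every interval of length $T$. When $G_2$ is harsh, (1) requires a budget proportional to $T$.

### A. A Logarithmic Budget Is Sufficient

**Theorem 2.** *Assume (2) and $0<\omega\le\omega_0$. Let $G_1$ be mild and $G_2$ arbitrary. There are constants $C_*$ and $T_0$ with the following property. For each $T\ge T_0$ there are $\varepsilon,N_0>0$ such that, whenever $C_*\log T\le\tau\le T$ and $N\ge N_0$, some deterministic $T$-periodic schedule satisfies (3) and gives every edge exactly $\tau$ time units of $G_1$ per period.*

**Remark 2.** See Section S-IV for the proof. Sources spaced at distances of order $T$ emit expanding rings of the mild game, of width of order $\log T$. Defectors rarely cross a ring, so the cooperators inside are safe whichever game they play. Each ring encloses the neighboring sources before these fire again.

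### B. A Logarithmic Budget Is Necessary

**Theorem 3.** *Assume (2) and $0<\omega\le\omega_0$. Let $G_2$ be harsh and $G_1$ arbitrary. There are constants $c_*>0$ and $T_0$ with the following property. For each $T\ge T_0$ there are $\varepsilon,N_0>0$ such that, whenever $N\ge N_0$, every schedule with budget $c_*\log T$ per $T$ satisfies (4).*

**Remark 3.** See Section S-V for the proof. The schedule need not be periodic and may be tailored to the network. The main estimate is that a given defector outlasts a budget $\tau$ with probability at least $e^{-C(1+\tau)}$, however that budget is spent. Cooperators may still shelter in moving mild zones, so the proof also compares two survival times that are exponential in $N$.

**Corollary.** *Assume (2) and $0<\omega\le\omega_0$, and let $G_1$ be mild and $G_2$ harsh. As $T\to\infty$, the infimum of the budgets per $T$ that allow $\rho_C>\rho_D$ on all sufficiently large networks is $\Theta(\log T)$. The same holds for the criterion $\rho_C>1/N$.*

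## IV. An Example

Take the square lattice with $k=4$ and the prisoner's dilemmas $Dg_1=Dr_1=0.3$ and $Dg_2=Dr_2=1$. The first is mild and the second is harsh. Condition (1) becomes $\pi_1>20/21$. At fixed $\omega\le\omega_0$ and large $N$, the least share needed by a $T$-periodic schedule is instead of order $(\log T)/T$, which tends to zero. Conversely, Theorem 1 gives a coupling under which defection prevails with $\pi_1=0.999$.

## V. Conclusions and Discussions

On large networks of bounded dimension, at small fixed selection intensity, the timing of the games can outweigh their shares. Coordination reduces the amount of a mild game needed against a harsh one from order $T$ to order $\log T$, and no schedule chosen in advance achieves a smaller order. This does not contradict [6], where the limits are taken in the other order.

We have not optimized the constants, and the proofs require populations far larger than those simulated in [6]. When $Dg_1\ne Dr_1$, mildness is stronger than $Dg_1+Dr_1<2/(k-1)$, and the games in between are not covered by our construction. Random regular graphs do not satisfy (2) with fixed constants, and we leave their optimal budget open.

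---

# Supplementary Material

## S-I. Local Estimates

Fix a reference game $G^*\in\{G_1,G_2\}$ that is mild or harsh. The *losers* are the defectors if $G^*$ is mild, and the cooperators if it is harsh. The other individuals are *winners*. A vertex set is *clean* if it contains no loser. An edge is *off* when it does not play $G^*$. In this section the schedule is deterministic.

Let $\xi_x$ indicate that $x$ cooperates, and let $\eta_x$ indicate that $x$ is a loser. Write $\mathcal L_t$ for the generator, $\mathcal L^0$ for the neutral generator, and $\langle\psi,f\rangle=\sum_x\psi_xf_x$. Positive constants $c,C$ may change from line to line, and $c_T$ may also depend on $T$.

Put $\alpha=\omega^2$. By (2), $|B(o,r)|\le Ar^\nu$ for $r\ge1$, so

$$\sum_{x:\,d(o,x)\ge r}e^{-\alpha d(o,x)}\le Ce^{-\alpha r/2}\qquad(r\ge0).\tag{S1}$$

We take $\omega_0$ small enough that each neighbor fills a vacancy with probability between $1/(2k)$ and $2/k$. Two elementary facts will be used repeatedly.

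*Forcing.* The strategy at $x$ fills $B(x,r)$ at any given time between $1$ and $T+1$ units later, with probability bounded below in terms of $k$, $r$ and $T$. It suffices that $x$ does not die, and that every other vertex of the ball dies exactly once, in order of distance from $x$, and copies a neighbor closer to $x$.

*Nets.* An $R$-net is a maximal set of vertices at mutual distance at least $R$. Every vertex is within $R$ of the net. Two net points are *adjacent* if their distance is at most $3R$. To *project* a path, replace each vertex by a net point within distance $R$. Consecutive points are then equal or adjacent, so the net is connected under adjacency.

### A. A Weighted Drift Inequality

Let $p^{(j)}_{xy}$ be the $j$-step probabilities of simple random walk, with $p=p^{(1)}$. Put

$$h_{xy}=(\xi_x-\xi_y)^2,\qquad u_j(x)=\tfrac12\sum_yp^{(j)}_{xy}h_{xy}.$$

The next lemma uses a weighted form of the two-walker identities behind the benefit-to-cost rule [2], [3].

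**Lemma 1.** *Let $\psi>0$ satisfy $\psi_y\le e^\alpha\psi_x$ for all neighbors $x,y$. There is a function $Y_\psi$ of the configuration that vanishes when there are no losers, increases by an amount in $[\psi_x/2,2\psi_x]$ when $x$ becomes a loser, and satisfies*

$$\mathcal L_tY_\psi\le-c\langle\psi,u_1\rangle+C\sum_{xy\text{ off}}(\psi_x+\psi_y).\tag{S2}$$

*In particular, $\frac12\langle\psi,\eta\rangle\le Y_\psi\le2\langle\psi,\eta\rangle$.*

*Proof.* In this proof, the constants in $O(\cdot)$ depend only on $k$. Let $\chi_x$ indicate that $\xi$ is nonconstant on $B(x,3)$. If $\chi_x=1$, then $u_1\ge1/(2k)$ somewhere in that ball. Hence $\langle\psi,\chi\rangle=O(\langle\psi,u_1\rangle)$.

Write $f\simeq g$ if $\langle\psi,f-g\rangle=O(\alpha\langle\psi,\chi\rangle)$. In a bounded term that vanishes unless $\chi_x=1$, we may replace the weight $\psi_x$ by the weight of a neighbor, up to an error of this size. Since $p$ is symmetric, this lets us move the root of a random path by one step. In particular, $m_x=\sum_yp_{xy}\xi_y$ satisfies $m\simeq\xi$.

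Let $\theta$ be the larger dilemma strength of $G^*$ if it is mild, and the smaller if it is harsh. Then $\kappa=1-(k-1)\theta$ is positive in the first case and negative in the second.

Let $q_x$ be the probability that a vacancy at $x$ is filled by a cooperator. Let $q^\theta_x$ be its value when every edge has $Dg=Dr=\theta$. The payoffs are then $F_y=k[(1+\theta)m_y-\theta\xi_y]$. Take independent uniform neighbors $y,y'$ of $x$ and a uniform neighbor $z$ of $y$. We have

$$q^\theta_x=m_x+\omega\Gamma_x+O(\omega^2\chi_x),\qquad\Gamma_x=\mathbb E[F_y(\xi_y-\xi_{y'})].$$

The identity $2\xi_z(\xi_y-\xi_{y'})=h_{zy'}-h_{zy}+\xi_y-\xi_{y'}$, used also with $y$ in place of $z$, gives

$$\Gamma_x=\tfrac k2\,\mathbb E\big[(1+\theta)(h_{zy'}-h_{zy})-\theta h_{yy'}\big].$$

Hence $\Gamma\simeq k[(1+\theta)(u_3-u_1)-\theta u_2]$.

Under neutral updating,

$$\mathcal L^0h_{xy}=\sum_vp_{xv}h_{vy}+\sum_vp_{yv}h_{xv}-2h_{xy}-4u_1(x)\mathbf 1_{x=y}.$$

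Since $p_{xx}=0$ and $p^{(2)}_{xx}=1/k$, it follows that

$$\mathcal L^0u_1\simeq2(u_2-u_1),\qquad\mathcal L^0u_2\simeq2(u_3-u_2-u_1/k).$$

Thus $\phi=\frac k2[u_1+(1+\theta)u_2]$ satisfies $\Gamma-\mathcal L^0\phi\simeq\kappa u_1$. Also $\mathcal L_t\xi_x=q_x-\xi_x$ and $(\mathcal L_t-\mathcal L^0)\phi_x=O(\omega\chi_x)$. Therefore

$$\mathcal L_t\langle\psi,\xi-\omega\phi\rangle=\langle\psi,q-q^\theta\rangle+\big(\kappa\omega+O(\omega^2)\big)\langle\psi,u_1\rangle.$$

Set $Y_\psi=\langle\psi,\xi-\omega\phi\rangle$ in the harsh case, and $Y_\psi=\langle\psi,1-\xi+\omega\phi\rangle$ in the mild case. Increasing a dilemma strength can only decrease $q_x$. So, unless an edge within distance one of $x$ is off, $q_x\le q_x^\theta$ in the harsh case and $q_x\ge q_x^\theta$ in the mild case. This proves (S2) for small $\omega_0$.

Finally, $\phi$ vanishes on constant configurations, and a change at $x$ alters $\omega\langle\psi,\phi\rangle$ by $O(\omega\psi_x)$. This gives the remaining claims. ∎

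### B. Open Systems

An *open system* on a vertex set $U$ is the death-birth process in $U$ when the strategies outside $U$ are supplied by a *boundary rule*. This rule is an arbitrary measurable function of time and of the current configuration in $U$. The original process is the open system on the whole graph.

**Lemma 2.** *There is an integer $K\ge5$ such that the following hold in every open system on $U$, for all integers $w\ge1$ and $r\ge3$.*

*(a) Suppose that $B(o,Kw)\subseteq U$ and that no edge within distance $Kw$ of $o$ is off during $[s,s+Kw]$. The probability that $o$ is a winner throughout this interval and $B(o,2w)$ is not clean at its end is at most $Ce^{-\alpha w/2}$. If $B(o,w)$ is clean at time $s$, the probability that $o$ becomes a loser during the interval has the same bound.*

*(b) Suppose that $B(o,r)\subseteq U$, that $t\le e^{\alpha r/2}$, and that each edge is off for total time at most $\tau$ in $[s,s+t]$. If $o$ is a winner at time $s$, it remains one until $s+t$ with probability at least $e^{-C(1+\tau)}$.*

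*(c) If $B(o,r)\subseteq U$ is clean at time $s$ and $r\ge6kt$, then $o$ becomes a loser by time $s+t$ with probability at most $2^{-r}$.*

*Proof.* Take $\psi_x=e^{-\alpha d(o,x)}$, and suppose that $o$ is a winner. A geodesic from $o$ to a loser $x$ contains a vertex $y$ with $u_1(y)\ge1/(2k)$, and $\psi_x=\psi_ye^{-\alpha d(y,x)}$. Summing over $x$ and using (S1) gives $\langle\psi,\eta\rangle\le C\langle\psi,u_1\rangle$.

Let $Y$ be $Y_\psi$ evaluated after all vertices outside $B(o,r)$ have been made winners. Then $0\le Y\le C$, and $Y$ depends only on $B(o,r)$. The replacement does not change the rates in $B(o,r-2)$. By (S1), the other terms of the generator contribute at most $Ce^{-\alpha r/2}$. So there is a constant $\beta>0$ such that, whenever $o$ is a winner,

$$\mathcal L_tY\le-\beta Y+C\sum_{e\text{ off}}e^{-\alpha d(o,e)}+Ce^{-\alpha r/2}.\tag{S3}$$

This holds for every such configuration, and hence under every boundary rule.

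(a) Take $r=Kw$, and let $\sigma$ be the first time from $s$ onward at which $o$ is a loser. Before $\sigma$, the drift of $Y$ is at most $-\beta Y+Ce^{-\alpha Kw/2}$. Hence

$$\mathbb E[Y_{s+Kw};\,\sigma>s+Kw]\le Ce^{-\beta Kw}+Ce^{-\alpha Kw/2}.$$

A loser in $B(o,2w)$ forces $Y\ge\frac12e^{-2\alpha w}$. The first claim follows with $K\ge\max(5,3\alpha/\beta)$.

For the second claim, $Y_s\le Ce^{-\alpha w/2}$ and $Y_\sigma\ge\frac12$. Optional stopping bounds the probability by $Ce^{-\alpha w/2}+CKwe^{-\alpha Kw/2}$, which suffices.

(b) Suppress all changes at $o$, and write $\mathbb E'$ for expectation in the resulting process. The suppressed transition increases $Y$, so (S3) remains true. Integrating it and using (S1) gives $\mathbb E'\int_s^{s+t}Y\le C(1+\tau)$.

The suppressed rate is at most one. It vanishes unless $o$ has a loser neighbor, in which case $Y\ge\frac14$. So this rate is at most $4Y$. By the Feynman–Kac formula and Jensen's inequality, the required probability is at least

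$$\mathbb E'\exp\Big(-4\int_s^{s+t}Y\Big)\ge e^{-C(1+\tau)}.$$

(c) Tracing the loser's ancestry gives a walk of $r$ vertices from $o$ whose vertices die in reverse order during the interval. The expected number of such sequences of deaths is at most $(kt)^r/r!\le(e/6)^r\le2^{-r}$. ∎

The process need not be monotone, and disjoint regions are not independent. The following lemma replaces independence.

**Lemma 3.** *Consider an open system on $U$ with a given configuration at time $s$. Let $U_1,\dots,U_m\subseteq U$ be disjoint. Let $E_j$ be the event that the configuration in $U_j$ visits a set $\mathcal A_j$ during $[s,t]$ or lies in a set $\mathcal B_j$ at time $t$. Suppose that $E_j$ has probability at most $\delta$ in every open system on $U_j$ started from the given configuration. Then $\mathbb P(E_1\cap\dots\cap E_m)\le\delta^m$.*

*Proof.* Define a function $v_j$ of time and of the configuration in $U_j$. Set $v_j=1$ on $\mathcal A_j$. Elsewhere, solve the finite Lipschitz system

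$$\partial_uv_j+\max_\zeta\mathcal L_u^\zeta v_j=0,\qquad v_j(t,\cdot)=\mathbf 1_{\mathcal B_j},$$

where $\mathcal L_u^\zeta$ is the generator on $U_j$ with outside configuration $\zeta$. A maximizing $\zeta$ defines a boundary rule under which $v_j$ is the probability of $E_j$. Hence $v_j\ge0$, and its initial value is at most $\delta$.

In the system on $U$, evaluate $v_j$ along the trajectory and stop it when $\mathcal A_j$ is reached. Each of these processes has nonpositive drift, and an update changes at most one of them. Their product is therefore a supermartingale. Its final value is the indicator of $E_1\cap\dots\cap E_m$. ∎

## S-II. Takeover by Waves

The argument in this section is a block construction in the sense of [16]. For large $T$, put

$$R=\Big\lfloor\frac T{5K}\Big\rfloor,\qquad w=\lceil C_1\log T\rceil,\qquad C_1=\frac{2(\nu+2)}\alpha,\qquad r=\lceil6kT\rceil.$$

Let $\mathcal P$ be an $R$-net, whose points we call *sources*. Its size $M$ is at least $N/(AR^\nu)$. By (2), a ball of radius $3r$ contains at most $\Delta$ sources, where the integer $\Delta$ does not depend on $T$.

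A schedule *contains a wave from $a$ at time $s$* if every edge $e$ with $d(a,e)\le6R$ plays $G^*$ at all times $t$ with

$$|t-s-Kd(a,e)|\le2K^2w.\tag{S4}$$

**Proposition.** *Let $T$ be sufficiently large. Suppose that independent events $H_{a,n}$, for $a\in\mathcal P$ and $n\in\mathbb Z$, are drawn together with the schedule, and that each has probability at least $1-1/T$. Suppose that on $H_{a,n}$ the schedule contains a wave from $a$ at some time in $[nT,nT+R/(24k)]$. Then, for large $N$, one winner fixes with probability at least $c_T$, and one loser fixes with probability at most $e^{-c_TN}$.*

### A. Faults Are Rare

Put $U_a=B(a,R+r)$. Call $(a,n)$ *faulty* if either of the following occurs.

1. $B(a,R)$ is clean at time $nT$, but $B(a,4R)$ is not clean at time $(n+1)T$.
2. $U_a$ is clean at time $nT$, but a loser appears in $B(a,R)$ by time $(n+1)T$.

Condition on the schedule and on all the events $H_{a,n}$. Suppose that $H_{a,n}$ holds, with wave time $s$, and consider any open system on $U_a$. By Lemma 2(c), a fault of the second kind has probability at most $AR^\nu2^{-r}$.

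For the first kind, suppose that $B(a,R)$ is clean at time $nT$. By Lemma 2(c), $B(a,w)$ is still clean at time $s$, except with probability $Aw^\nu2^{-\lfloor R/2\rfloor}$. Let stage $j$ be the interval $[s+jKw,s+(j+1)Kw]$, and let $J$ be a stage containing $(n+1)T$. For large $T$,

$$4R\le Jw\le6R-Kw.$$

Suppose that $B(a,(j+1)w)$ is clean at the start of stage $j\le J$. For each $o$ with $d(a,o)=jw$, the ball $B(o,w)$ is then clean. By (S4), no edge within distance $Kw$ of $o$ is off during the stage.

Outside the exceptional events of Lemma 2(a), all these vertices $o$ remain winners. They separate the rest of $B(a,jw)$ from its complement, so $B(a,jw)$ stays clean throughout the stage. At its end, all the balls $B(o,2w)$ are clean, and hence so is $B(a,(j+2)w)$.

By induction, $B(a,4R)$ is clean at time $(n+1)T$. The exceptional events have total probability at most $C(6R)^\nu e^{-\alpha w/2}\le CT^{-2}$. Altogether, $(a,n)$ is faulty with probability at most $1/T$.

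Among any $m$ sources, at least $m/\Delta$ have disjoint sets $U_a$. Apply Lemma 3 within each period and the Markov property across periods, and then average over the events $H_{a,n}$. For every finite set $S$ of pairs $(a,n)$ with $n\ge0$, we obtain

$$\mathbb P(\text{all pairs in }S\text{ are faulty})\le\big(T^{-1/\Delta}+T^{-1}\big)^{|S|}\le z^{|S|},\qquad z=2T^{-1/\Delta}.\tag{S5}$$

This holds even if the configuration at time zero depends on the schedule and on the events $H_{a,n}$.

### B. The Region Containing Losers Erodes

Let $B_n$ be the set of sources $a$ for which $B(a,R)$ is not clean at time $nT$. For $S\subseteq\mathcal P$, let $\partial S$ consist of the members of $S$ adjacent to a source outside $S$. Let $\mathcal N(S)$ consist of $S$ and the sources adjacent to it.

Starting from a fixed set $\hat B_0$, define

$$\hat B_{n+1}=(\hat B_n\setminus\partial\hat B_n)\cup\mathcal N(W_n).$$

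Here $W_n$ consists of the sources that are faulty in period $n$ and can be reached from $\partial\hat B_n$ by jumps of length at most $3r$, each landing on a source faulty in that period.

We claim that $B_n\subseteq\hat B_n$ implies $B_{n+1}\subseteq\hat B_{n+1}$. Let $b\in B_{n+1}$. There is nothing to prove if $b\in\hat B_n\setminus\partial\hat B_n$.

If $b\in\partial\hat B_n$, choose an adjacent source $a\notin\hat B_n$. Since $B(b,R)\subseteq B(a,4R)$, this source has a fault of the first kind. So $a\in W_n$ and $b\in\mathcal N(W_n)$.

If $b\notin\hat B_n$, then $b$ itself has a fault of the first kind. Trace a loser in $B(b,R)$ back to time $nT$, and project its ancestral path to sources $b=b_0,b_1,\dots$. The last of these lies in $B_n$. Let $i$ be the first index with $d(b_i,\hat B_n)\le r+2R$.

For $j<i$, the set $U_{b_j}$ was clean at time $nT$, so $b_j$ has a fault of the second kind. With $i'=\max(i-1,0)$, the sources $b_0,\dots,b_{i'}$ are therefore all faulty. Moreover, $b_{i'}$ lies outside $\hat B_n$ and within distance $r+5R$ of it. Projecting a geodesic shows that $b_{i'}$ is within $r+6R\le3r$ of $\partial\hat B_n$. Hence $b\in W_n$, which proves the claim.

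Now suppose that $\hat B_n$ is neither empty nor all of $\mathcal P$, so that $g=|\partial\hat B_n|\ge1$. The set $W_n$ can be found by a fixed exploration that tests sources for faults. If $|W_n|=m$, the exploration makes at most $\Delta(g+m)$ tests, of which $m$ are positive. The number of possible sets of size $m$ is therefore at most

$$\binom{\Delta(g+m)}m\le(4\Delta)^me^{(g+m)/4}.$$

Also $|\hat B_{n+1}|\le|\hat B_n|-g+\Delta m$. For large $T$, it follows that

$$\sum_{W_n}z^{|W_n|}e^{|\hat B_{n+1}|}\le e^{|\hat B_n|-3g/4}\sum_{m\ge0}\big(4\Delta e^{\Delta+1/4}z\big)^m\le e^{|\hat B_n|-1/2}.$$

Let $\sigma$ be the first $n$ with $\hat B_n\in\{\emptyset,\mathcal P\}$. By (S5), a prescribed history $W_0,\dots,W_{n-1}$ has probability at most $z^{\sum_j|W_j|}$. Summing over histories gives

$$\mathbb E\big[e^{|\hat B_n|};\,\sigma\ge n\big]\le e^{|\hat B_0|-n/2}.$$

Thus $\sigma$ is almost surely finite, and for $\hat B_0\ne\mathcal P$,

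$$\mathbb P(\hat B_\sigma=\mathcal P)\le\sum_{n\ge1}e^{|\hat B_0|-M-n/2}\le2e^{|\hat B_0|-M}.\tag{S6}$$

If $B_0\subseteq\hat B_0$ and $\hat B_\sigma=\emptyset$, the losers are extinct at time $\sigma T$.

### C. Fixation Probabilities

Relabel the periods so that the mutant appears during $[-T-1,-1]$.

Suppose first that it is a winner at $x$. For every schedule, forcing makes $B(x,5R)$ clean at time zero with probability at least $c_T$. For large $N$, this excludes two specified sources from $B_0$. Keep the law of the schedule, and draw the configuration at time zero conditionally on the schedule and this event. Then (S6), with $|\hat B_0|=M-2$, shows that the fixation probability is at least $c_T(1-2e^{-2})$.

Suppose next that the mutant is a loser. The number of losers is dominated by a Yule process of rate two, whose size after time $T+1$ is geometric. Each loser puts at most $\Delta$ sources into $B_0$. So $|B_0|\le M/10$ except with probability $e^{-c_TN}$. A union bound in (S6) over all sets $\hat B_0$ of at most this size bounds the fixation probability by

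$$e^{-c_TN}+2^{M+1}e^{-9M/10}.$$

This proves the Proposition. ∎

## S-III. Proof of Theorem 1

Take $G^*=G_1$ and $\tau_0=8K^2C_1$. We will choose $T$ large in terms of $\lambda$ and $\mu$.

Let each source fire at each integer time independently, with probability $T^{-2/3}$. Let $H_{a,n}$ be the event that $a$ fires during $[nT,nT+R/(24k)]$. These events are independent, and their probability is at least $1-e^{-cT^{1/3}}\ge1-1/T$.

Put $m=4K^2w$. By (S4), the wave associated with a firing requires each edge in its range to play $G_1$ on an interval $[i,i+m]$ with $i\in\mathbb Z$. Let $I_{e,i}$ indicate that some firing requires this of $e$. For fixed $e$, the variables $I_{e,i}$ are independent and identically distributed, with mean at most $\Delta T^{-2/3}$. We show that the Markov chain can be coupled to meet all these requirements.

Take a stationary chain with rates $\lambda$ and $\mu$. For each integer, toss an independent coin with heads probability $u=1/(m+1)$. Put $J_i=1$ if coin $i$ shows heads and the chain stays in $G_1$ on $[i,i+m]$, and $J_i=0$ otherwise. We claim that, given any values of a finite string of variables immediately preceding $J_n$, the probability of $J_n=1$ is at least

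$$p_0=\pi_1(1-e^{-\lambda-\mu})\,e^{-\lambda m}\,u(1-u)^m.$$

It is enough to consider strings of length at least $m$.

Suppose first that the prescribed values of $J_{n-m},\dots,J_{n-1}$ are all zero. The earlier conditions involve the chain only up to time $n-1$. Given them, the chain is in $G_1$ throughout $[n,n+m]$ with probability at least $\pi_1(1-e^{-\lambda-\mu})e^{-\lambda m}$. Independently, coin $n$ shows heads and the preceding $m$ coins show tails with probability $u(1-u)^m$. Together these events give the prescribed zeros and $J_n=1$, which proves the claim in this case.

Otherwise, let $i\ge n-m$ be the last index with prescribed value one. The conditions up to index $i$ involve the chain only up to time $i+m$, and they place it in $G_1$ on $[n,i+m]$. It stays there until $n+m$ with probability at least $e^{-\lambda m}$. Requiring tails between $i$ and $n$, and heads at $n$, again proves the claim.

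Sequential coupling on finite intervals, followed by a weak limit, shows that $(J_i)_{i\in\mathbb Z}$ dominates an independent Bernoulli sequence of mean $p_0$. Since $\lambda\le1/\tau_0$, we have $p_0\ge c(\lambda,\mu)T^{-1/2}/\log T$. This exceeds $\Delta T^{-2/3}$ for large $T$.

For each edge $e$, we can therefore couple a stationary chain with $(I_{e,i})_i$ so that all requirements are met. Given the firings, sample these chains from their conditional laws, independently for different edges. This gives (i). The chain on $e$ uses only sources within distance $6R$, which gives (ii) with $R_0=12R+2$. The Proposition gives (iii).

For the last statement, take $G^*=G_2$, exchange $\lambda$ and $\mu$, and enlarge $\tau_0$ if necessary. ∎

## S-IV. Proof of Theorem 2

Take $G^*=G_1$, and place a wave from every source at every multiple of $T$. Each edge is within distance $6R$ of at most $\Delta$ sources. By (S4), it must play $G_1$ for at most $4\Delta K^2w\le C_*\log T$ time units per period. Lengthen these spells periodically until their total is exactly $\tau$, and use $G_2$ at all other times. The Proposition applies with every $H_{a,n}$ certain. ∎

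## S-V. Proof of Theorem 3

Take $G^*=G_2$, so that the defectors are the winners. By conditioning, we may assume that the schedule is deterministic. Put $\tau=c_*\log T$. In this section we use the parameters

$$\Delta=A(14K)^\nu,\qquad Q=2\nu+2+\Delta(\nu+1),\qquad t_1=\ell^Q,\qquad z=\ell^{-\nu-1},$$

where $\ell$ is the largest perfect square with $\ell^Q\le T$. Choose $c_*$ so small that, for large $T$, the probability in Lemma 2(b) is at least $\ell^{-1/8}$. Note that $\tau\le C\log\ell$.

Take an $\ell$-net with $M$ points, so that $N\le A\ell^\nu M$. We use the theorem that the vertices of any finite connected graph can be listed so that consecutive ones are at distance at most three [17]. Applied to the net, it gives an ordering $a_1,\dots,a_M$ with $d(a_i,a_{i+1})\le9\ell$.

Call $B(a_i,\ell)$ *block $i$*, and put $U_i=B(a_i,7K\ell)$. For large $N$, every block has more than $\ell$ vertices. A block is *rich* if it contains at least $\sqrt\ell$ defectors.

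### A. Rich Blocks Persist and Spread

Starting at any time, divide time into steps of length $t_1$. Call $(i,n)$ *faulty* if block $i$ is rich at the start of step $n$ and one of the following occurs:

- block $i$ has no defector at some time during the step;
- one of the existing blocks $i-1$, $i$, $i+1$ is not rich at the end of the step.

We bound the probability of a fault in an arbitrary open system on $U_i$. Put $r=\lceil2\alpha^{-1}\log t_1\rceil$. Among any $\sqrt\ell$ vertices, at least $\sqrt\ell/(A(2r)^\nu)\ge\ell^{3/8}$ have disjoint balls of radius $r$. Lemmas 2(b) and 3 then give the following.

> (P) Given $\sqrt\ell$ defector vertices in $B(a_i,10\ell)$ at a fixed time of the step, at least one remains a defector until the step ends, except with probability $(1-\ell^{-1/8})^{\ell^{3/8}}\le e^{-\ell^{1/4}}$.

In particular, except with this probability, some vertex $o$ of the rich block $i$ is a defector throughout the step.

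At most $C\ell^\nu$ edges affect the rates in $U_i$, and each is off for time at most $\tau$ during the step. Hence there is a subinterval $I$ of length $6K\ell$ in which the times when any of these edges is off have measure at most $C\ell^{\nu+1}\tau/t_1$. This subinterval depends only on the schedule.

Except with probability $C\ell^{2\nu+1}\tau/t_1$, no vertex of $U_i$ dies at one of those times. The process during $I$ then agrees with an open system in which no edge is off. Apply Lemma 2(a) to the latter system, with $w=6\ell$, and take a union bound over the centers in block $i$. Except with a further probability $C\ell^\nu e^{-3\alpha\ell}$, the ball $B(o,12\ell)$ consists of defectors at the end of $I$.

This ball contains blocks $i-1$, $i$ and $i+1$. In each of them, choose $\sqrt\ell$ disjoint groups of $\sqrt\ell$ vertices and apply (P). If every group retains a defector, these blocks are rich at the end of the step.

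For large $T$, the total probability of a fault is therefore at most $\ell^{2\nu+2-Q}=z^\Delta$. Each $U_i$ meets at most $\Delta$ of the sets $U_j$, including itself. Lemma 3 and the Markov property give, for every finite set $S$,

$$\mathbb P(\text{all pairs in }S\text{ are faulty})\le z^{|S|}.\tag{S7}$$

### B. Paths That Avoid Faults

A *good path* is a map $\gamma:\{0,\dots,n\}\to\{1,\dots,M\}$ with $|\gamma(m+1)-\gamma(m)|\le1$ such that no pair $(\gamma(m),m)$ is faulty. If block $\gamma(0)$ is initially rich, then block $\gamma(m)$ contains a defector throughout step $m$, for every $m\le n$. We claim that

$$\mathbb P(\text{no good path})\le4(n+1)(27z)^M,\tag{S8}$$

and that, for $n\ge2M$ and all $i,j$,

$$\mathbb P(\text{no good path from }i\text{ to }j)\le Cz+4(n+1)(27z)^M.\tag{S9}$$

We adapt the path-counting argument of Lipschitz percolation [18]. Take a reference path $\gamma_0$ with values in $\{1,\dots,M\}$ and with $|\gamma_0(m)-\gamma_0(m')|\le\lceil|m-m'|/2\rceil$. Consider walks in $\mathbb Z\times\{0,\dots,n\}$ that start on its graph and use two kinds of moves:

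- a right move $(i,m)\to(i+1,m)$, allowed only if $(i,m)$ is faulty;
- a left move $(i,m)\to(i-1,m\pm1)$, always allowed.

Let $\gamma(m)$ be the largest column reachable at level $m$. Then $\gamma_0\le\gamma\le M+1$, the increments of $\gamma$ have absolute value at most one, and $\gamma$ avoids all faults. So $\gamma$ is a good path unless it takes the value $M+1$.

Suppose that $\gamma(m)\ge\gamma_0(m)+h$ with $h\ge1$. Take a self-avoiding walk to $(\gamma(m),m)$, with $u$ right moves and $v$ left moves. Then $u-v+\lceil v/2\rceil\ge h$, so $u\ge h$ and $v\le2u$. Given its final level, the walk is determined by its sequence of moves, and there are at most $2\cdot27^u$ such sequences. Its right moves start at $u$ distinct faults. By (S7), for large $T$,

$$\mathbb P\big(\gamma(m)\ge\gamma_0(m)+h\big)\le\sum_{u\ge h}2(27z)^u\le4(27z)^h.\tag{S10}$$

Taking $\gamma_0\equiv1$ proves (S8). For (S9), take

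$$\gamma_0(m)=\max\{1,\ i-\lfloor m/2\rfloor,\ j-\lfloor(n-m)/2\rfloor\}.$$

This path runs from $i$ to $j$ and takes each value above one at most four times. Apply (S10) with $h=1$ at both endpoints, and with $h=M+1-\gamma_0(m)$ at every level. Summing gives (S9).

### C. An Upper Bound on the Absorption Time

Start at any time from any configuration containing a defector. By forcing, a specified block is rich one time unit later with probability at least $c_T$. Condition on this event and begin the steps then.

Let $I'$ be the interval of length $T$ that begins with step $2M$. For large $N$, (S9) shows that at each time in $I'$, each block contains a defector with probability at least $1-Cz$.

Let $X_t$ be the number of cooperators, and let $\mathcal E_t=k\langle1,u_1\rangle$ be the number of cooperator–defector edges. A block containing both types contains such an edge, and each edge lies in at most $\Delta$ blocks. Hence

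$$\mathbb EX_t\le A\ell^\nu\big(CzM+\Delta\,\mathbb E\mathcal E_t\big)\qquad(t\in I').$$

Lemma 1 with $\psi\equiv1$ gives $\int_{I'}\mathbb E\mathcal E_t\,dt\le CN(1+\tau)$. Since $T\ge\ell^{2\nu+2}$, there is a time $t\in I'$ with

$$\mathbb EX_t\le C\ell^\nu\Big(zM+\frac{N(1+\tau)}T\Big)\le\frac{CM}\ell.$$

By Markov's inequality, $X_t\le2CM/\ell$ with probability at least $\frac12$.

While both types are present, the total rates of losing and of gaining a cooperator both lie between $\mathcal E/(2k)$ and $2\mathcal E/k$. So the next change occurs within one time unit and removes a cooperator with probability at least $c_1=(1-e^{-1/k})/5$. For large $T$, the remaining cooperators therefore disappear within time $N$ with probability at least $c_1^{2CM/\ell}\ge e^{-M/4}$.

Thus, from every state and starting time, absorption occurs within time $1+2Mt_1+T+N$ with probability at least $\frac12c_Te^{-M/4}$. Repeating these trials gives, for large $N$,

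$$\mathbb P\big(\text{no absorption within time }t_1e^{M/2}\big)\le e^{-M}.\tag{S11}$$

### D. Fixation Probabilities

Take $n=\lceil e^{M/2}\rceil$. For large $T$ we have $27z\le e^{-2}$, so $4(n+1)(27z)^M\le e^{-M}$ for large $N$.

If the mutant is a cooperator, every block is initially rich. By (S8), defectors survive through step $n$ except with probability $e^{-M}$. Together with (S11), this gives $\rho_C\le2e^{-M}$.

If the mutant is a defector, forcing makes a specified block rich with probability at least $c_T$. By (S9), defectors then survive through step $n$ with probability at least $\frac12$. Together with (S11), this gives $\rho_D\ge c_T/2-e^{-M}$.

Since $M\ge N/(A\ell^\nu)$, these bounds imply (4) for all large $N$. ∎
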